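# Solving the Generalized Market Area Problem in Polylogarithmically Many Newton Steps: Quadratic Transportation Costs and Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

Todd reduced the generalized market area problem to maximizing a concave function of $n$ plant prices. Suppose that transportation costs are squared distances and that demand has a log-concave density on a convex body in $R^k$. We show that $O(k^2\log^3(nk/\epsilon))$ Newton steps then suffice to meet prescribed production levels within $\epsilon$, wherever the plants lie and however small the levels are. For separable convex production costs we use $O(k^2\log^5(nk/\epsilon))$ steps and $O(\log^2(nk/\epsilon))$ auxiliary convex programs. We also treat densities within a bounded factor of a log-concave one.

## 1. Introduction

Todd [15] showed that the market area problem of Lowe and Hurter [9] has an unconstrained concave dual, to which gradient or quasi-Newton methods can be applied. Each iteration requires constructing the market areas and integrating demand over them. We ask how often this must be done. For quadratic transportation costs and log-concave demand, our bound is polylogarithmic in both the number of plants and the inverse accuracy, and involves no other data except the dimension.

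Demand has a bounded, almost everywhere continuous density $\Delta$ on a compact Jordan-measurable set $S\subseteq R^k$. Write $\mu(A)=\int_A\Delta$, and let $\mu(S)=1$. There are $n\geqslant2$ plants, and shipping a unit from plant $i$ to $x$ costs $f_i(x)$, with $f_i$ continuous. Production levels lie in the simplex $Z=\{z\in R^n_+\mid\sum_i z_i=1\}$ and have a closed proper convex cost $c(z)$. We seek a partition $(A_1,\ldots,A_n)$ of $S$ solving

$$\min\Big\{\sum_i\int_{A_i}f_i\Delta+c\big(\mu(A_1),\ldots,\mu(A_n)\big)\Big\}.\tag{P}$$

The special case in which $\mu(A_i)=\bar z_i$ is prescribed is denoted P($\bar z$). It is now called semi-discrete optimal transport.

For prices $u\in R^n$, let

$$S_i(u)=\{x\in S\mid f_i(x)+u_i\leqslant f_j(x)+u_j\text{ for all }j\},\qquad g_i(u)=\mu(S_i(u))$$

be the market area and the *share* of plant $i$. Put $\theta(u)=\int_S\min_i\{f_i+u_i\}\Delta$ and $c^*(u)=\max_{z\in Z}\{u\cdot z-c(z)\}$. The dual problem is

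$$\max_{u\in R^n}F(u),\qquad F=\theta-c^*.\tag{D}$$

We use the following results of [15], which hold when ties between plants have measure zero. The function $\theta$ is concave with continuous gradient $g$. The areas $S_i(u)$ solve P($g(u)$). Problem (D) has a solution $u^*$, whose areas solve (P), and $z^*=g(u^*)$ attains the maximum defining $c^*(u^*)$.

Cutting plane methods [16] solve (D) with a number of evaluations of $g$ that is nearly linear in $n$. Kitagawa, Mérigot and Thibert [8] proved global linear convergence of a damped Newton method for P($\bar z$). Their rate depends on $n$, the positions of the plants and the smallest share. Bansil and Kitagawa [4] and Bansil [3] extended that method to classes of production costs. Agarwal et al. [1] solve planar problems in time of order $n^4$, up to logarithmic factors. These results allow more general densities than ours. However, we know of no earlier iteration bound for a Newton method that is polylogarithmic in both $n$ and $1/\epsilon$, even for uniform demand on a square.

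Damped methods shorten each step until no market area becomes small. We let areas vanish and restore them later. Log-concavity bounds every new share from above, and since shares sum to one, this also bounds the total loss.

Section 2 develops these tools. Section 3 treats P($\bar z$) and then (P), and Section 4 considers other densities. Throughout, $\|\cdot\|$ is the $l_1$-norm, $|\cdot|$ is the Euclidean norm, $0<\epsilon\leqslant\frac12$, and $\ell=\log(nk/\epsilon)$. Arithmetic is exact and implied constants are absolute.

## 2. Preliminary Lemmas and the Newton Step

ASSUMPTION 1. For $i\neq j$, the difference $f_i-f_j$ is affine and nonconstant.

This holds when $f_i(x)=|x-y_i|^2$ with distinct locations $y_i$. It implies that ties have measure zero.

ASSUMPTION 2. $S$ is a convex body and $\Delta$ is log-concave.

Both assumptions are in force until Section 4. After shrinking $S$ and changing $\Delta$ on a null set, we may take $\Delta$ to be upper semicontinuous on $S$, and positive and continuous in its interior.

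DEFINITIONS. We allow some, but not all, prices to be $+\infty$. Such plants are *closed* and have empty areas. A price vector is *reduced* if every open plant has a positive share. Closing the plants with zero share reduces a vector without changing any share.

For reduced $u$, let $L(u)$ be the symmetric matrix, indexed by the open plants, with zero row sums and off-diagonal entries $-\omega_{ij}$, where

$$\omega_{ij}=\frac1{|\nabla(f_i-f_j)|}\int_{S_i(u)\cap S_j(u)}\Delta .$$

The integral is with respect to $(k-1)$-dimensional measure. Thus $L(u)$ is a weighted graph Laplacian. The first lemma is standard (compare [8]).

LEMMA 1. *Near a reduced $u$, the shares are continuously differentiable in the finite prices, with Jacobian $-L(u)$ at $u$. The kernel of $L(u)$ consists of the constant vectors.*

PROOF. For open plants $i,j$, let $H_{ij}$ be the hyperplane where $f_i+u_i=f_j+u_j$. There is positive demand on both sides of it. Hence it meets the interior of $S$, and meets the boundary of $S$ in a set of $(k-1)$-dimensional measure zero.

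Also $H_{ij}\neq H_{il}$ for distinct open $i,j,l$. Otherwise one of the three functions $f+u$ would be a strict convex combination of the other two, and its plant would have zero share.

Slicing $S_i(u)$ parallel to $H_{ij}$ and using dominated convergence now shows that $\partial g_i/\partial u_j=\omega_{ij}$, and that this derivative is continuous. The diagonal entries follow because a common price increase changes no share.

Finally, a generic segment between interior points of two areas avoids all triple ties, so it crosses only boundaries with $\omega_{ij}>0$. The graph is therefore connected. ∎

LEMMA 2. *If $u$ is reduced, then for every change $h$ in the finite prices and every open plant $i$,*

$$g_i(u+h)\leqslant g_i(u)\exp\big(-(L(u)h)_i/g_i(u)\big).\tag{1}$$

PROOF. The set $\{(x,u)\mid x\in S_i(u)\}$ is convex, so its indicator function times $\Delta(x)$ is log-concave. Prékopa's theorem [13] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Thus $\log g_i$ is concave, and (1) is its tangent inequality at $u$. ∎

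Log-concavity of shares is known from Caplin and Nalebuff [6], and was used in optimal transport by Benamou et al. [5]. The one-sided behavior of Newton's method on concave equations is classical [12].

Suppose that $\sum_i g_i(u)\xi_i=0$. The *Newton step for $\xi$* reduces $u$, solves

$$(L(u)h)_i=-g_i(u)\xi_i\quad\text{for all open }i,$$

and moves to $u+h$. It uses one construction of the market areas, their integrals, and one Laplacian system. The system is solvable by Lemma 1, and Lemma 2 gives

$$g_i(u+h)\leqslant g_i(u)e^{\xi_i}\quad\text{for all }i.\tag{2}$$

We next show how to reopen all plants while barely changing the shares.

DEFINITIONS. Given $0<\beta\leqslant\frac12$, put

$$\rho=\frac{\beta^2}{4^{k+1}},\qquad\delta=\frac{\beta}{2(k+\log(1/\rho))},\qquad\eta=\frac\rho2\Big(\frac\delta n\Big)^k.$$

Let $K=\{x\in S\mid\Delta(x)\geqslant\rho\max\Delta\}$, a compact convex set. For any price vector $u$, define the finite vector $\Pi u$ by

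$$(\Pi u)_i=\max_{x\in K}\min_j\{f_j(x)+u_j-f_i(x)\}.$$

Let $o^j$ be the vector in which plant $j$ has price zero and all others are closed. The *restoration* of $u$ is

$$v=(1-\delta)\Pi u+\frac\delta n\sum_j\Pi o^j.$$

Restoration requires no integration. When demand is uniform on a polytope, each entry of $\Pi u$ is the value of a linear program in $k+1$ variables. The map $\Pi$ is the usual double transform of transportation theory. For other ways of making all areas nonempty, see [11].

LEMMA 3. *The restoration $v$ of any $u$ satisfies $g_i(v)\geqslant\eta$ for all $i$, and $\|g(v)-g(u)\|\leqslant2\beta$.*

PROOF. Let $x_0$ maximize $\Delta$. For $x\in S\setminus K$,

$$\Delta(x)\leqslant\sqrt{\rho\,\Delta(x)\Delta(x_0)}\leqslant\sqrt\rho\,\Delta\big((x+x_0)/2\big).$$

Integration gives $\mu(S\setminus K)\leqslant2^k\sqrt\rho=\beta/2$.

If $x\in K$, $y\in S$ and $0<\lambda\leqslant1$, log-concavity gives $\Delta(\lambda y+(1-\lambda)x)\geqslant\rho^{1-\lambda}\Delta(y)$. Hence, for measurable $A\subseteq S$,

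$$\mu(\lambda A+(1-\lambda)x)\geqslant\lambda^k\rho^{1-\lambda}\mu(A).\tag{3}$$

On $K$ we have $f_i+(\Pi u)_i\geqslant\min_j\{f_j+u_j\}$ for every $i$. Equality holds at some point of $K$. Since $(\Pi u)_i\leqslant u_i$, it also holds throughout $S_i(u)\cap K$. Thus $S_i(\Pi u)\cap K$ is nonempty and contains $S_i(u)\cap K$. The same applies to each $o^j$, and in particular $S_i(\Pi o^i)\supseteq K$.

By convexity of $\{(x,u)\mid x\in S_i(u)\}$,

$$S_i(v)\supseteq(1-\delta)S_i(\Pi u)+\frac\delta n\sum_jS_i(\Pi o^j).$$

Choose a point of $K$ from all but one of the sets on the right. This shows that $S_i(v)$ contains

$$(\delta/n)K+(1-\delta/n)x\quad\text{and}\quad(1-\delta)(S_i(u)\cap K)+\delta x'$$

for some $x,x'\in K$. By (3), the first inclusion gives $g_i(v)\geqslant\eta$. The second gives

$$\sum_i\min\{g_i(u),g_i(v)\}\geqslant(1-\delta)^k\rho^\delta\mu(K)\geqslant1-k\delta-\delta\log(1/\rho)-\beta/2=1-\beta.$$

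Both share vectors sum to one, so their distance is at most $2\beta$. ∎

## 3. Algorithms and Iteration Bounds

We begin with P($\bar z$). Fix $\beta$ and $\eta$ as above, and set

$$H=\log\Big(1+\frac1{2\eta}\Big),\qquad M=\lceil128H^2\rceil,\qquad\zeta=\frac{\beta\eta^2}{16M}.$$

Note that $H=O(k\log(nk/\beta))$.

DEFINITIONS. Suppose that $a=g(u^0)$ has all entries at least $\eta$. For $0\leqslant m\leqslant M$, put

$$\pi_m=\eta e^{mH/M},\qquad\gamma_m=\pi_m-\eta,\qquad w^m=(1-\gamma_m)a+\gamma_m\bar z.$$

Then $w^0=a$ and $w^M=(a+\bar z)/2$. Given $u^m$, write $g^m=g(u^m)$ and

$$\lambda_i^m=\log(w_i^{m+1}/w_i^m),\qquad\bar\lambda^m=\sum_ig_i^m\lambda_i^m,\qquad\xi_i^m=\lambda_i^m-\bar\lambda^m.$$

A *sweep* is any sequence $u^0,\ldots,u^M$ such that

$$g_i^{m+1}\leqslant g_i^m\exp(\xi_i^m)+\zeta\quad\text{for all }i\text{ and all }m<M.\tag{4}$$

By (2), the Newton steps for $\xi^0,\ldots,\xi^{M-1}$ form a sweep. The tolerance $\zeta$ will let us solve the linear systems approximately.

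A loss suffered at step $m$ can be magnified by a factor of order $1/\pi_{m+1}$ by the end of the sweep. The geometric schedule makes our bound on that loss proportional to $\pi_{m+1}$, so that the two effects cancel.

LEMMA 4. *Every sweep satisfies $\|g^M-\bar z\|\leqslant\frac34\|a-\bar z\|+2\beta$.*

PROOF. Put $d=\|a-\bar z\|$ and $t=4H/M$. As $H\geqslant\log2$, we have $t<1/20$. Since $\gamma_m\leqslant\frac12$, $\pi_m\leqslant1$ and $a_i\geqslant\eta$,

$$w_i^m\geqslant\tfrac12\pi_m\max\{a_i,\bar z_i\},\qquad w_i^m\geqslant\eta/2.\tag{5}$$

Consequently

$$|w_i^{m+1}-w_i^m|=(\pi_{m+1}-\pi_m)|\bar z_i-a_i|\leqslant2(e^{H/M}-1)w_i^m\leqslant tw_i^m.\tag{6}$$

Define

$$Q_m=\exp\Big(\sum_{j<m}\bar\lambda^j\Big),\qquad r_i^m=Q_mg_i^m/w_i^m,\qquad\tau=\frac{8\zeta}\eta=\frac{\beta\eta}{2M}.$$

Then $r_i^0=1$ and $\sum_iw_i^mr_i^m=Q_m$.

We claim that $r_i^{m+1}\leqslant r_i^m+\tau$. If this holds at all earlier steps, then $r_i^m\leqslant1+m\tau\leqslant2$. Hence $Q_m\leqslant2$, and $Q_{m+1}\leqslant4$ by (6). Multiplying (4) by $Q_{m+1}/w_i^{m+1}$ and using (5) proves the claim.

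The *losses* $p_i^m=r_i^m+\tau-r_i^{m+1}$ are therefore nonnegative. Because the shares always sum to one,

$$\begin{aligned}\sum_iw_i^{m+1}p_i^m&=Q_m\Big(\sum_ig_i^me^{\lambda_i^m}-e^{\bar\lambda^m}\Big)+\tau\\&\leqslant\sum_ir_i^mw_i^m\big(e^{\lambda_i^m}-1-\lambda_i^m\big)+\tau\\&\leqslant2\sum_i\frac{(w_i^{m+1}-w_i^m)^2}{w_i^m}+\tau\\&\leqslant2t(\pi_{m+1}-\pi_m)d+\tau.\end{aligned}$$

Here we used, in turn, $e^y\geqslant1+y$, the bound $y-\log(1+y)\leqslant y^2$ for $|y|\leqslant\frac12$, and (6).

By (5), $w_i^M\leqslant2w_i^{m+1}/\pi_{m+1}$. Since the losses are nonnegative, it follows that

$$\sum_iw_i^Mp_i^m\leqslant4td\,(1-e^{-H/M})+2\tau/\eta\leqslant(4tHd+\beta)/M.$$

Put $P_i=\sum_mp_i^m$. Summing over $m$ gives

$$\sum_iw_i^MP_i\leqslant16H^2d/M+\beta\leqslant d/8+\beta.$$

Now $r_i^M=1+M\tau-P_i$ lies between $0$ and $1+M\tau$, so $Q_M\leqslant1+M\tau$. Therefore

$$g_i^M=w_i^Mr_i^M/Q_M\geqslant w_i^M(1-P_i).$$

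As $g^M$ and $w^M$ both sum to one, $\|g^M-w^M\|\leqslant d/4+2\beta$. Adding $\|w^M-\bar z\|=d/2$ completes the proof. ∎

THEOREM 1 (COMPLEXITY OF P($\bar z$)). *Let Assumptions 1 and 2 hold. For any $\bar z\in Z$, prices $u\in R^n$ with $\|g(u)-\bar z\|\leqslant\epsilon$ can be found using $O(k^2\ell^2\log(1/\epsilon))$ Newton steps and $O(\log(1/\epsilon))$ restorations.*

PROOF. Take $\beta=\epsilon/18$ and start from any prices. Perform $N=\lceil4\log(1/\beta)\rceil$ phases, each consisting of a restoration followed by a sweep. Finish with one more restoration.

By Lemmas 3 and 4, a phase replaces an error $d$ by at most $\frac34d+\frac72\beta$. The final error is thus at most $2(3/4)^N+14\beta+2\beta\leqslant\epsilon$. Each sweep has $M=O(k^2\ell^2)$ steps. ∎

The algorithm uses no line search, and its final areas are exactly optimal for the production levels $g(u)$. In the plane, the total work can be made nearly linear.

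COROLLARY 1. *Let demand be uniform on $[0,1]^2$ and let $f_i(x)=|x-y_i|^2$ with distinct $y_i$. Let $\Phi$ be the ratio of the largest to the smallest distance between plants. Then the accuracy of Theorem 1 can be reached in an expected $n\log^{O(1)}(n\Phi/\epsilon)$ real arithmetic operations, counting elementary functions as operations.*

PROOF. The areas form a power diagram, which can be built in $O(n\log n)$ time and has $O(n)$ edges [2]. Here $K=S$. The entries of $\Pi u$ are maxima of linear functions over a single three-dimensional polyhedron with $O(n)$ facets, so each takes $O(\log n)$ time after preprocessing [7]. The vector $\sum_j\Pi o^j$ is obtained by sorting each coordinate of the plants and taking partial sums.

It remains to achieve (4) quickly. Drop the superscript $m$, and note that $|\xi_i|\leqslant1/5$ by (6). Close every plant whose share is below $\zeta_0=\zeta/(4n)$. The resulting shares $\hat g$ satisfy $\hat g_i\leqslant g_i+\zeta/4$, and $\hat g_i\geqslant\zeta_0$ for open plants. The number $\hat\xi=\sum_i\hat g_i\xi_i$ has absolute value at most $\zeta/10$.

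With the new Laplacian $L$, solve $(Lh)_i=-\hat g_i(\xi_i-\hat\xi)$ up to a residual of $\zeta_0\zeta/10$ in each coordinate. By (1), the next share of plant $i$ is at most

$$\hat g_ie^{\xi_i+\zeta/5}\leqslant g_ie^{\xi_i}+\zeta,$$

as required.

The method of Spielman and Teng [14] solves a Laplacian system with $O(n)$ nonzero entries, to relative error $\epsilon'$ in the energy norm, in expected time $n\log^{O(1)}n\cdot\log(1/\epsilon')$. It therefore suffices to bound the condition number of $L$ on its range by a polynomial in $n\Phi/\zeta_0$.

Let $D$ be the largest distance between plants. By the relative isoperimetric inequality for the square, every division of the open plants into two nonempty groups has an interface of length at least $\zeta_0$. Its total weight is then at least $\zeta_0/(2D)$. The sorted entries of a Euclidean unit vector orthogonal to the constants have a gap of at least $n^{-3/2}$. Hence the positive eigenvalues of $L$ are at least $\zeta_0/(2Dn^3)$. They are at most its trace, which is at most $n^2\Phi/D$. ∎

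For (P), we take production costs to be separable, as did Lowe and Hurter.

ASSUMPTION 3. $c(z)=\sum_ic_i(z_i)$, where each $c_i:[0,1]\to R\cup\{+\infty\}$ is closed and convex. A vector $z^\circ\in Z$ of finite cost is given.

Capacities, minimum outputs and nondifferentiable costs are all allowed.

DEFINITIONS. The *supply* $s_i(v)$ of plant $i$ at price $v$ is the interval of maximizers of $vy-c_i(y)$ over $y\in[0,1]$. It is nondecreasing in $v$, and tends to the endpoints of the domain of $c_i$ as $v\to\pm\infty$. Call $u\in R^n$ an *$\epsilon$-equilibrium* if $\|g(u)-z\|\leqslant\epsilon$ for some $z$ with $z_i\in s_i(u_i)$ for all $i$.

Let $\nu=\max\{f_i(x)-f_j(x)\mid x\in S,\ 1\leqslant i,j\leqslant n\}$. To *trim* $u$, replace each $u_i$ by $\min\{u_i,\nu+\min_ju_j\}$. A plant whose price changes has zero share before and after, and its supply does not increase. So trimming preserves $g$, $\theta$ and the property of being an $\epsilon$-equilibrium. It does not decrease $F$, and we take $u^*$ to be trimmed.

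The next lemma shows that an $\epsilon$-equilibrium gives nearly optimal production levels and, after trimming, nearly solves (D).

LEMMA 5. *If $u$ is an $\epsilon$-equilibrium, then $\|g(u)-z^*\|\leqslant2\epsilon$. If $u$ is also trimmed, there is a subgradient $\hat z$ of $c^*$ at $u$ such that*

$$(g(u)-\hat z)\cdot(v-u)\leqslant2\epsilon\nu\quad\text{for every trimmed }v.\tag{7}$$

*In that case $F(u^*)-F(u)\leqslant2\epsilon\nu$.*

PROOF. Let $z$ be the supply vector in the definition. We use the following exchange property. Suppose $y\in Z$ has finite cost, $y_i>z_i$ and $y_j<z_j$. Then a small transfer from $y_i$ to $y_j$ does not decrease $u\cdot y-c(y)$, since each of the two coordinates moves toward a maximizer of its concave term.

Apply this to $y=z^*$. The transfer cannot increase $u^*\cdot y-c(y)$. With $h=u-u^*$, we conclude that $h_i\leqslant h_j$ whenever $z_i^*>z_i$ and $z_j^*<z_j$.

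Let $I=\{i\mid z_i^*>z_i\}$. Let $J$ consist of $I$ and all $j$ with $h_j<h_i$ for some $i\in I$. Then $z_j^*=z_j$ on $J\setminus I$, and no entry of $h$ in $J$ exceeds an entry outside $J$. Thus the plants in $J$ lose no demand to the others when $u^*$ is replaced by $u$, and

$$\sum_i(z_i^*-z_i)_+=\sum_{i\in J}(z_i^*-z_i)\leqslant\sum_i(g_i(u)-z_i)_+ .$$

Adding $\sum_i(z_i-g_i(u))_+$ gives $\sum_i(z_i^*-g_i(u))_+\leqslant\epsilon$. This proves the first assertion.

Among the maximizers defining $c^*(u)$, choose $\hat z$ nearest to $z$. By the exchange property, the entries of $\hat z-z$ do not take both signs. Hence $\|\hat z-z\|=|1-\sum_iz_i|\leqslant\epsilon$. So $g(u)-\hat z$ has norm at most $2\epsilon$ and sum zero, while the entries of $v-u$ lie in an interval of length $2\nu$. This proves (7). The last assertion follows by taking $v=u^*$ and using concavity of $F$. ∎

THEOREM 2 (COMPLEXITY OF (P)). *Under Assumptions 1–3, an $\epsilon$-equilibrium can be found using $O(k^2\ell^5)$ Newton steps, $O(\ell^3)$ restorations and $O(\ell^2)$ auxiliary programs. Each auxiliary program minimizes a Laplacian quadratic form plus a separable convex function determined by the supplies, and involves no further market areas.*

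PROOF. Put $\alpha=\epsilon/(8n)$. Call $(u,z)$ a *covering pair* if

$$z_i\in s_i(u_i)\quad\text{and}\quad g_i(u)\leqslant z_i+\alpha\quad\text{for all }i.$$

To obtain one, apply Theorem 1 to $z^\circ$ with accuracy $\alpha/2$. Then add a common constant to the prices, large enough that each plant supplies at least $z_i^\circ-\alpha/2$.

The coordinatewise minimum of two covering pairs is again a covering pair. Indeed, by monotonicity of supply, the new price and output of plant $i$ both come from one of the two pairs. Relative to that pair, its competitors' prices have not risen, so its share has not risen either.

Given a covering pair, put $b_i=z_i+\alpha$, $B=\sum_ib_i$ and $\psi=\log B$. Note that $1\leqslant B\leqslant2n$. If $B\leqslant1+\epsilon/2$, then $\|g(u)-z\|\leqslant B-1+n\alpha\leqslant\epsilon$, and we stop. Otherwise $\psi>\epsilon/4$, and we improve the pair as follows.

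Apply Theorem 1 to $\bar z=b/B$ with accuracy $\epsilon\alpha/(64n)$. Let $v$ be the resulting prices, and let $a=g(v)$. Since $\bar z_i\geqslant\alpha/(2n)$, we have $|\log(a_i/\bar z_i)|\leqslant\epsilon/16$. In particular $v$ is reduced, and

$$\bar z_i\geqslant a_i/2,\qquad\sum_ia_i\log(b_i/a_i)\geqslant3\psi/4.\tag{8}$$

With $L=L(v)$, the auxiliary program minimizes over $u'\in R^n$ the convex function

$$\tfrac12(u'-v)\cdot L(u'-v)+\sum_ia_i\int_0^{u_i'}\Big(\log\frac{s_i(y)+\alpha}{a_i}-\frac\psi2\Big)dy.$$

The integrands are bounded, monotone and single-valued almost everywhere.

To see that a minimizer exists, we check that this function tends to $+\infty$ along every ray. In nonconstant directions the quadratic term dominates. In direction $(1,\ldots,1)$ the limiting slope is at least $\psi/4$, by (8). In the opposite direction, Jensen's inequality shows that it is at least

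$$\frac\psi2-\sum_ia_i\log\frac{z_i^\circ+\alpha}{a_i}\geqslant\frac\psi2-\log(1+n\alpha)>0.$$

At a minimizer there are $z_i'\in s_i(u_i')$ such that $b_i'=z_i'+\alpha$ satisfies

$$(L(u'-v))_i+a_i\log(b_i'/a_i)=a_i\psi/2.\tag{9}$$

By (1), $g_i(u')\leqslant b_i'e^{-\psi/2}$, so $(u',z')$ is a covering pair. Summing (9) over $i$ and using (8) gives

$$\sum_ia_i\log(b_i/b_i')\geqslant\psi/4.\tag{10}$$

Replace $(u,z)$ by its minimum with $(u',z')$, and mark the new quantities with a superscript $+$. Each $\log(b_i/b_i^+)$ lies in $[0,\Lambda]$, where $\Lambda=\log(2/\alpha)$. On that interval $1-e^{-y}\geqslant y/(2\Lambda)$. Hence (8) and (10) give

$$\psi-\psi^+\geqslant1-\frac{B^+}B=\sum_i\bar z_i\Big(1-\frac{b_i^+}{b_i}\Big)\geqslant\frac1{4\Lambda}\sum_ia_i\log\frac{b_i}{b_i^+}\geqslant\frac\psi{16\Lambda}.$$

Initially $\psi\leqslant\log(2n)$, so we stop after $O(\ell^2)$ improvements. Each uses $O(k^2\ell^3)$ Newton steps, $O(\ell)$ restorations and one auxiliary program. ∎

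## 4. Other Demand Densities

We now drop Assumption 2 for $\Delta$, and suppose instead that

$$\kappa_1\Delta_0\leqslant\Delta\leqslant\kappa_2\Delta_0\quad\text{on }S,\tag{11}$$

where $\Delta_0$ is a known probability density satisfying Assumption 2 and the constants are known. For example, $\Delta$ may be bounded above and away from zero on a convex body. The outer iteration below is the relatively smooth gradient method of Lu, Freund and Nesterov [10]. What Section 3 adds is a fast way to solve its subproblems.

THEOREM 3 (COMPARABLE DENSITIES). *Let Assumptions 1 and 3 hold, and let (11) hold with $\kappa_1>0$. Put $\kappa=\kappa_2/\kappa_1$. Prices with $F(u^*)-F(u)\leqslant\epsilon\nu$ can be found in $\lceil\kappa\log(2\kappa/\epsilon)\rceil$ rounds. Each round uses one evaluation of $g$ and one application of Theorem 2 to $\Delta_0$, with accuracy $\epsilon_1=\epsilon/(4\kappa^2)$. For* P($\bar z$), *Theorem 1 may be used instead.*

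PROOF. Let $\theta_0$ and $g_0$ correspond to $\Delta_0$, and put

$$W(v,u)=\theta_0(u)+g_0(u)\cdot(v-u)-\theta_0(v)\geqslant0.$$

By (11), both $\theta-\kappa_1\theta_0$ and $\kappa_2\theta_0-\theta$ are concave. Therefore

$$\kappa_1W(v,u)\leqslant\theta(u)+g(u)\cdot(v-u)-\theta(v)\leqslant\kappa_2W(v,u).\tag{12}$$

Given the current $u$, set $q=g(u)-\kappa_2g_0(u)$. Then $q\leqslant0$ and $\sum_iq_i=1-\kappa_2$, so $(z-q)/\kappa_2\in Z$ for every $z\in Z$. Extend each $c_i$ by $+\infty$ outside $[0,1]$. The cost $\tilde c(w)=c(\kappa_2w+q)/\kappa_2$ then satisfies Assumption 3. The next iterate $u'$ is a trimmed $\epsilon_1$-equilibrium for $\Delta_0$ and $\tilde c$. If $c$ prescribes the production levels, so does $\tilde c$, and Theorem 1 applies.

Consider

$$G(v)=\theta(u)+g(u)\cdot(v-u)-\kappa_2W(v,u)-c^*(v),$$

which differs from $\kappa_2(\theta_0(v)-\tilde c^*(v))$ by a constant. The definition of $W(u^*,u')$, together with (7) for the subproblem, gives

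$$G(u^*)-G(u')\leqslant\kappa_2\big(2\epsilon_1\nu-W(u^*,u')\big).$$

By (12), $G(u')\leqslant F(u')$ and $G(u^*)\geqslant F(u^*)-(\kappa_2-\kappa_1)W(u^*,u)$. Combining these inequalities yields

$$\frac{F(u^*)-F(u')}{\kappa_2}+W(u^*,u')\leqslant\Big(1-\frac{\kappa_1}{\kappa_2}\Big)W(u^*,u)+2\epsilon_1\nu.\tag{13}$$

Start at $u=0$, where $W(u^*,0)\leqslant(g_0(0)-g_0(u^*))\cdot u^*\leqslant\nu$. After $m$ rounds, (13) bounds the dual error by $\kappa_2\nu(e^{-m/\kappa}+2\kappa\epsilon_1)$. Both densities integrate to one, so $\kappa_1\leqslant1$ and $\kappa_2\leqslant\kappa$. The theorem follows. ∎

Inequality (13) remains valid when $\kappa_1=0$. Take $\epsilon_1=\epsilon/(4\kappa_2)$ and sum over $\lceil2\kappa_2/\epsilon\rceil$ rounds. By concavity, the average iterate has dual error at most $\epsilon\nu$. This covers every density admitted in [15], after enlarging $S$ to a box and taking $\Delta_0$ uniform. The number of steps remains polylogarithmic in $n$, but not in $1/\epsilon$.

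Our theorems do not cover unsquared Euclidean distances or nonseparable production costs. Todd's barbell shows why the Newton step also needs a hypothesis on demand. Let demand be uniform on two disjoint unit discs joined by a segment, with a plant at each center and squared distances as costs. At equal prices the market boundary crosses only the segment, so $g=(\frac12,\frac12)$ and $L=0$. Inequality (1) would then say that neither share can ever increase, although a large enough price cut wins the entire market.
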